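# Certifying spikes estimated from calcium imaging data when the indicator dynamics and the noise distribution are unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Spikes estimated from calcium imaging data are usually checked against electrophysiology, or tested under known calcium dynamics and a known noise distribution. We show that on long recordings neither is needed. In our model, calcium follows an unknown nonlinear recursion, and spikes can only increase it. The noise is additive and stationary: a uniformly mixing process of unknown distribution plus a Gaussian process of unknown covariance. The analyst supplies only bounds on the order, Lipschitz constant and decay time of the recursion, and on the mixing rates. We construct an upper confidence bound on the number of false spikes. It holds in finite samples, for every spike train, simultaneously over all sets of estimated spikes.

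Suppose further that the calcium is stationary and ergodic, that silence is always possible, and that the calcium can approach its baseline but not abruptly. Suppose also that the uniformly mixing noise has a known finite range, or that the noise has a left tail lighter than every exponential. Then, for every asymptotically stationary detector, the bound equals the true number of false spikes up to $o_P(T)$, where $T$ is the length of the recording. Consequently, the fluorescence alone yields asymptotically the posterior probabilities and the power of a Bayesian who knows the indicator, the noise and the firing law. The key step is a factorization result: every rival explanation of the fluorescence has at least as much spiking as the truth, at every timepoint. We give no rate of convergence and no efficient algorithm.

*Key words:* Calcium imaging; Deconvolution; False discovery proportion; Identifiability; Simultaneous inference.

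## 1. Introduction

Calcium imaging measures a neuron's activity indirectly, through a fluorescence trace $Y_1,\ldots,Y_T$ from which its spikes must be estimated. A standard model (Vogelstein and others, 2010; Jewell and Witten, 2018) is

$$
Y_t=c_t+\epsilon_t,\qquad c_t=\gamma c_{t-1}+z_t,\qquad \epsilon_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2), \tag{1.1}
$$

where $c_t$ is the calcium and $z_t\ge0$ is positive exactly when the neuron spikes. Chen and others (2021) studied the spikes estimated by solving

$$
\underset{c_1,\ldots,c_T\ge0}{\text{minimize}}\ \Big\{\frac12\sum_{t=1}^T(y_t-c_t)^2+\lambda\sum_{t=2}^T1(c_t\neq\gamma c_{t-1})\Big\}. \tag{1.2}
$$

They obtained a finite-sample selective $p$-value for each such spike, treating (1.1), $\gamma$ and $\sigma^2$ as known. To find out how accurate the spikes were on real data, they used simultaneous electrophysiology. The same kind of ground truth is used to benchmark and train other spike detectors (Theis and others, 2016; Berens and others, 2018; Rupprecht and others, 2021).

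Most recordings have no ground truth, and (1.1) is only an approximation to them. Indicators have a rise time and respond nonlinearly, and the noise can be correlated and non-Gaussian. This raises a basic question:

> *If the indicator, the noise distribution and the firing law are all unknown, can the fluorescence alone tell us how many of the estimated spikes are false?*

Counting negative transients (Dombeck and others, 2007) gives a heuristic answer when the noise is symmetric. In general there is reason to expect a negative answer, since the law of the fluorescence does not determine how it splits into calcium and noise. In other problems, ambiguity of this kind has a lasting cost. An unknown null distribution prevents multiple testing procedures from matching an oracle unless the signals are sparse (Roquain and Verzelen, 2022). Universal denoising attains the Bayes risk when the channel is known (Weissman and others, 2005), but in general does not when the channel is uncertain (Gemelos and others, 2006).

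We show that for calcium imaging the answer is positive. Under the assumptions of Section 3.2, any other way of splitting the fluorescence moves a non-negative part of the noise into the calcium. Doing so can add spikes, but it cannot remove one. The explanation that makes the estimated spikes look worst is therefore the true one, and guarding against all the others costs nothing asymptotically. The argument rests on the constraint $z_t\geq0$, which (1.2) omits.

The closest work on error control assumes more structure. Sun and Cai (2009) and Abraham and others (2022) obtained asymptotic error control and oracle power in two-state hidden Markov models. In the same models, Perrot-Dockès and others (2021) constructed post hoc bounds whose coverage is averaged over the hidden states; they left coverage with estimated parameters open. Recent false discovery guarantees for changepoints (Davis and Walther, 2026; Wei and others, 2026) concern sequences whose distribution is constant between changes. Here the behavior between spikes is itself unknown.

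The closest work on identifiability is due to Gassiat and others (2022), who built on Gassiat and Rousseau (2016). They showed that a signal observed in unknown noise is determined up to translation if the noise has two independent blocks, and if *both* candidate signals have tails lighter than Gaussian and satisfy a dependence condition. Hälvä and others (2021) relaxed the tail condition. A confidence bound must contend with every rival signal in the model, and in that generality uniqueness is false. We replace uniqueness by an ordering, which needs no tail or dependence condition on the rival.

Section 2 introduces the model and the confidence bound. Section 3 contains the factorization result and the main theorem. We derive the consequences for power and posterior probabilities in Section 4, and show in Section 5 that the conditions on the noise cannot simply be dropped. Section 6 discusses limitations. Proofs are in the Appendix.

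For a sequence $y$ indexed by $\mathbb Z$, we write $y_I=(y_t)_{t\in I}$ and $y^{(t)}=(y_{t+i})_{i\in\mathbb Z}$. We use $\overset d=$ for equality in distribution, and $\|\mu-\mu'\|_{\rm TV}=\sup_A|\mu(A)-\mu'(A)|$. A set $S\subseteq\{1,\ldots,T\}$ is identified with its indicator vector.

## 2. Simultaneous inference for spike detection

### 2.1 A model with unknown dynamics and unknown noise

We observe $Y_1,\ldots,Y_T$ from

$$
Y_t=c_t+\epsilon_t,\qquad c_t=g(c_{t-1},\ldots,c_{t-p})+z_t,\qquad z_t\ge0,\qquad t\in\mathbb Z. \tag{2.1}
$$

The analyst fixes an order $p$, a constant $L>1$, and two non-increasing sequences $\varphi(k),\psi(k)\in[0,1]$ that tend to zero. Everything else is unknown.

The function $g$ belongs to the class $\mathcal G$ of maps $[0,\infty)^p\to[0,\infty)$ satisfying

$$
|g(x)-g(x')|\le L\|x-x'\|_\infty,\qquad g(b,\ldots,b)\le(1-1/L)\,b\quad\text{for all } b\geq0. \tag{2.2}
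$$

For $L$ large enough, $\mathcal G$ contains the dynamics in (1.1). It also contains the rise-and-decay model $g(x_1,x_2)=\{(\gamma_1+\gamma_2)x_1-\gamma_1\gamma_2x_2\}^+$ with $\gamma_1,\gamma_2\in(0,1)$, and either model viewed through an increasing bi-Lipschitz response curve that fixes zero.

The law of the noise belongs to the following class $\mathcal P$. We have $\epsilon=\xi+G$, where $\xi$ and $G$ are independent and strictly stationary, and $G$ is centered Gaussian. For all $k\ge1$,

$$
\begin{aligned}
|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|&\le\varphi(k)\,\mathbb P(E'), &&E\in\sigma(\xi_t:t\le0),\ E'\in\sigma(\xi_t:t\ge k),\\
|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|&\le\psi(k), &&E\in\sigma(G_t:t\le0),\ E'\in\sigma(G_t:t\ge k).
\end{aligned} \tag{2.3}
$$

In words, $\xi$ is uniformly mixing in reversed time, and $G$ is strongly mixing. The class contains i.i.d. noise of every distribution. For suitable $\varphi$ and $\psi$, it also contains any given stationary finitely dependent process plus any given Gaussian ARMA process. No moments are assumed, and $\xi$ absorbs the unknown baseline fluorescence.

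The parameter is $\theta=(c,g,P)$, where $g\in\mathcal G$, $P\in\mathcal P$, and $c$ is any deterministic non-negative sequence obeying the recursion in (2.1). We denote the parameter space by $\Theta$.

### 2.2 Defining the null hypothesis

Fix a window $h\ge1$ and an amplitude $a\ge0$, and let

$$
H_t(\theta)=1\Big(\sum_{s:|s-t|<h}z_s\le a\Big). \tag{2.4}
$$

We call a spike estimated at time $t$ *false* if $H_t(\theta)=1$. With $a=0$, this is the null hypothesis of Chen and others (2021) for window $h$. With $a=0$ and $h=1$, it states that $z_t=0$. Positive values of $a$ address the size of the increase in calcium.

For weights $w\in[0,1]^T$, define $V_\theta(w)=\sum_{t=1}^Tw_tH_t(\theta)$. Thus $V_\theta(S)$ is the number of false spikes in a set $S$. We omit $\theta$ when it is the true parameter.

### 2.3 A confidence bound for the number of false spikes

Following Genovese and Wasserman (2004), we obtain a simultaneous bound by inverting a goodness-of-fit test; see also Goeman and Solari (2011).

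For each $k\geq 0$, choose a countable, uniformly dense subset of the compactly supported continuous functions $\mathbb R^{2k+1}\to[0,1]$. List all of these functions as $f_1,f_2,\ldots$, where $f_j$ has $2k_j+1$ arguments. We view $f_j$ as a function of coordinates $-k_j,\ldots,k_j$ of a sequence. Set $F_{jt}=f_j(Y^{(t)})$ if $k_j<t\le T-k_j$, and $F_{jt}=0$ otherwise. Define

$$
A_j=\frac1T\sum_{t=1}^TF_{jt},\qquad B_j(\theta)=\frac1T\sum_{t=1}^TH_t(\theta)F_{jt}.
$$

Given an error probability $\delta\in(0,1)$, let

$$
v_T=\frac1T\Big[1+\sum_{k=1}^T\{\varphi(k)+\psi(k)\}\Big],\qquad \delta_T=\min(\delta,\sqrt{v_T}),\qquad r_j^2=\frac{2^{j+1}(4k_j+2)v_T}{\delta_T}.
$$

As $T\to\infty$, we have $\delta_T\to0$ and $r_j\to0$ for each $j$. The confidence set and the bound are

$$
\hat\Theta=\big\{\theta\in\Theta:\ |A_j-\mathbb E_\theta A_j|<r_j\ \text{ and }\ |B_j(\theta)-\mathbb E_\theta B_j(\theta)|<r_j\ \text{ for all }j\big\},
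$$

$$
\bar V(w)=\max_{\theta\in\hat\Theta}V_\theta(w). \tag{2.5}
$$

If $\hat\Theta$ is empty, we set $\bar V(w)=\sum_tw_t$.

**Proposition 1.** *For every $T$ and every $\theta\in\Theta$,*

$$
\mathbb P_\theta\big(V_\theta(w)\le\bar V(w)\text{ for all }w\in[0,1]^T\big)\ge1-\delta_T\geq1-\delta.
$$

Because the guarantee is simultaneous, the spikes may come from any algorithm, tuned in any way. However, $\Theta$ is very large, and it is not obvious that $\bar V(S)$ is ever smaller than $|S|$. This is the subject of the next section.

## 3. Exactness of the confidence bound

In Sections 3 and 4, we suppose that (2.1) holds with $g\in\mathcal G$ and $P\in\mathcal P$, and that *the calcium $c$ is a stationary ergodic process independent of the noise*. Proposition 1 then applies conditionally on $c$.

The argument has two steps. In Section 3.1, we express the limit of $\bar V$ as a maximum over all explanations of the fluorescence. In Section 3.2, we show that the true explanation attains this maximum.

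### 3.1 The limit of the bound

A *detector* is a sequence of vectors $w=w(T,Y)\in[0,1]^T$. We call it *asymptotically stationary with limit $D$* if $D:\mathbb R^{\mathbb Z}\to[0,1]$ is a Borel function and

$$
\frac1T\sum_{t=1}^T\big|w_t-D(Y^{(t)})\big|\to0\quad\text{in probability}. \tag{3.1}
$$

Any fixed rule applied in a sliding window has this property, including a trained convolutional network. The limit $D$ need not be continuous or have a finite window.

An *explanation* of $Y$ is a triple $(c',g',\epsilon')$ such that:

- $g'\in\mathcal G$, and $c'$ is a stationary non-negative process;
- $z'_t=c'_t-g'(c'_{t-1},\ldots,c'_{t-p})\ge0$ almost surely;
- $\epsilon'$ is independent of $c'$, its law is in $\mathcal P$, and $c'+\epsilon'\overset d=Y$.

Define $H'_t$ from $z'$ as in (2.4), and let

$$
\Lambda(D)=\sup_{\text{explanations of }Y}\ \mathbb E\big[H'_0\,D(c'+\epsilon')\big].
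$$

**Proposition 2.** *Let $w$ be asymptotically stationary with limit $D$. Then $\bar V(w)/T\to\Lambda(D)$ in probability. Furthermore, let $\tilde V$ be any bound computed from $Y_1,\ldots,Y_T$ that has simultaneous coverage at least $1-\delta$ for all $\theta\in\Theta$. For every $\zeta>0$,*

$$
\liminf_{T\to\infty}\ \mathbb P\big(\tilde V(w)/T>\Lambda(D)-\zeta\big)\ge1-\delta.
$$

So no valid bound has a smaller limit than (2.5). It remains to evaluate $\Lambda(D)$.

### 3.2 Characterizing the explanations of the fluorescence

We make two assumptions. Neither is needed for Propositions 1 and 2.

*Assumption 1: (i) $\mathbb P(z_0=0\mid c_{-1},\ldots,c_{-p})>0$ almost surely. (ii) $\mathbb P(c_0<x)>0$ for every $x>0$. (iii) For some $\kappa>0$, we have $c_t\ge\kappa c_{t-1}$ almost surely.*

In words, silence is always possible, and the calcium can get arbitrarily close to its baseline but cannot drop there abruptly. For each example of dynamics in Section 2.1, Assumption 1 holds if the spike train has finite mean and $\mathbb P(z_t=0\mid z_s:s<t)>0$ almost surely. This allows Poisson firing, bursting, refractory periods and random amplitudes. The spikes need not be sparse, well separated or large.

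*Assumption 2: Either (a) $\varphi(k)=0$ for some $k$; or (b) $\mathbb E\,e^{-s\epsilon_0}<\infty$ for every $s>0$.*

Case (a) allows arbitrary tails. Case (b) allows arbitrarily slow mixing, and covers the noise in (1.1).

**Proposition 3.** *Suppose that Assumptions 1 and 2 hold, and let $(c',g',\epsilon')$ be any explanation of $Y$. There is a non-negative process $\eta$ such that, taking $c$, $\eta$ and $\epsilon'$ to be independent,*

$$
c'\overset d=c+\eta\qquad\text{and}\qquad\epsilon\overset d=\eta+\epsilon'. \tag{3.2}
$$

*Moreover, if we set $c'=c+\eta$, then $z'_t\ge z_t$ for all $t$, almost surely.*

The proof exploits a difference in memory between calcium and noise. Reweight the law of the recording by $e^{-sY_t}$, for a time $t$ far in the future, and let $s\to\infty$. This drives $c_t$ to zero, and by Assumption 1(iii) it drives the present calcium to zero as well. A uniformly mixing process is almost unaffected by *any* reweighting of its distant future, and a Gaussian process is only translated. What remains in the present is therefore the true noise.

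In a rival explanation, the same reweighting leaves the rival noise plus something non-negative. This gives (3.2). In case (a) the weights need not be integrable, and we use analytic continuation instead.

### 3.3 The main result

Under the coupling in Proposition 3, both explanations produce the same fluorescence, and $H'_t\le H_t$. Combining this with Proposition 2 gives our main result.

**Theorem 1.** *Suppose that (2.1) holds with $g\in\mathcal G$ and $P\in\mathcal P$, that the calcium is stationary, ergodic and independent of the noise, and that Assumptions 1 and 2 hold. For every asymptotically stationary detector $w$,*

$$
\frac{\bar V(w)-V(w)}{T}\to0\quad\text{in probability}.
$$

*In particular, if the detector outputs sets $S$ and its limit satisfies $\mathbb E\,D(Y)>0$, then $\bar V(S)/|S|$ differs from the false discovery proportion $V(S)/|S|$ by $o_P(1)$.*

Thus $\bar V$ reports, to first order, the count that simultaneous electrophysiology would have given. Simultaneity over all detectors has no first-order cost, and neither does ignorance of $g$ and $P$.

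The estimator (1.2) is defined by a global optimization, but it satisfies (3.1).

**Proposition 4.** *Suppose that the noise is i.i.d. Gaussian with positive variance. For any fixed $\lambda>0$ and any working value $\gamma\in(0,1)$, the set $\{t:\hat c_t\ne\gamma\hat c_{t-1}\}$ obtained from (1.2) is asymptotically stationary.*

## 4. Posterior probabilities and optimal power

Consider a Bayesian who knows $g$, $P$ and the law of the spike train, and who sees the entire sequence $(Y_t)_{t\in\mathbb Z}$. This oracle quantifies uncertainty through

$$
\ell_t=\mathbb P(H_t=1\mid Y).
$$

As in Sun and Cai (2009), its yield of true discoveries per timepoint, at a false discovery proportion $\alpha\in(0,1)$, is

$$
\Psi(\alpha)=\sup\big\{\mathbb E[D(Y)(1-\ell_0)]:\ 0\le D\le1,\ \mathbb E[D(Y)(\ell_0-\alpha)]\le0\big\}. \tag{4.1}
$$

We define counterparts that use only $\bar V$:

$$
\hat\ell=\underset{q\in[0,1]^T}{\operatorname{argmin}}\Big\{\bar V(1-q)+\frac12\|q\|_2^2\Big\},\qquad
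\hat S\in\underset{S:\ \bar V(S)\le\alpha|S|}{\operatorname{argmax}}\big\{|S|-\bar V(S)\big\}.
$$

Ties are broken in a fixed order. By Proposition 1, $\mathbb P_\theta(V_\theta(\hat S)>\alpha|\hat S|)\le\delta_T$ for every $T$ and every $\theta\in\Theta$.

**Theorem 2.** *Under the conditions of Theorem 1,*

$$
\frac1T\sum_{t=1}^T\mathbb E(\hat\ell_t-\ell_t)^2\to0. \tag{4.2}
$$

*If also $\mathbb P(\ell_0<\alpha)>0$, then the following hold.*

*(i) $\{|\hat S|-V(\hat S)\}/T\to\Psi(\alpha)$ in probability.*

*(ii) Let $S$ be any procedure based on $Y$, possibly randomized and possibly using the true laws, with $\mathbb P(V(S)>\alpha|S|)\to0$. Then $\limsup_T\mathbb E\{|S|-V(S)\}/T\le\Psi(\alpha)$.*

Part (ii) covers detectors trained on any amount of independent ground truth data. Chen and others (2021) pointed out that Bayesian spike inference typically lacks frequentist error control. Theorem 2 shows that finite-sample control of the false discovery proportion is compatible with the oracle's asymptotic power. When $h=1$ and $a=0$, each true discovery is a distinct spike time. For larger $h$, the count is of timepoints near a spike.

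## 5. The role of the conditions on the noise

Some restriction on the noise is unavoidable, since otherwise the whole recording could be noise. The next result shows that two natural relaxations of our conditions already have this effect.

**Proposition 5.** *Let $c_t=\gamma c_{t-1}+z_t$ be stationary, with $\gamma\in(0,1)$ and i.i.d. Bernoulli spikes. Let $d_k=\gamma^k/\{\sigma(1-\gamma)^2\}$. Suppose that one of the following holds.*

*(i) The noise is i.i.d. Laplace with scale $\sigma$, and $\varphi(k)\ge\min(1,e^{d_k}-1)$ for all $k$.*

*(ii) The noise is i.i.d. $\mathcal N(0,\sigma^2)$, $\psi(k)\geq\min(1,d_k)$ for all $k$, and $\mathcal P$ is enlarged by letting $G$ be non-Gaussian.*

*Then any bound $\tilde V$ with simultaneous coverage $1-\delta$ over the model is trivial: with probability at least $1-\delta$, we have $\tilde V(S)\geq|S|$ for all $S$.*

By (i), Assumption 2(b) cannot be weakened to finiteness for *some* $s>0$. By (ii), uniform mixing cannot be replaced by strong mixing for non-Gaussian noise, even when (1.1) is true.

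## 6. Discussion

### 6.1 Rates and computation

Theorems 1 and 2 describe what the fluorescence determines; they do not provide a practical method. The maximization in (2.5) is infinite-dimensional and non-convex, and we have not implemented it.

No rate can hold uniformly over the model, since in (1.1) spikes of amplitude $o(T^{-1/2})$ are indistinguishable from no spikes. Rates on subclasses remain open. They may be slow, because Proposition 3 relies on rare returns to baseline.

### 6.2 Individual spikes

Theorem 1 concerns sets whose size is proportional to $T$, and (4.2) is an average over timepoints. Neither gives a finite-sample $p$-value for one chosen spike. When (1.1) can be trusted, the selective test of Chen and others (2021) serves that purpose.

### 6.3 Noise that depends on the calcium

Model (2.1) takes the noise to be additive and stationary. This excludes photon noise whose variance grows with $c_t$, as well as photobleaching. Extending the ordering $z'\geq z$ to these settings would require further conditions.

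## Appendix

We use two consequences of (2.3) throughout. First, integrating over level sets gives

$$
|\mathbb E[UW]-\mathbb E U\,\mathbb E W|\le\varphi(k)\,\mathbb E W \tag{A.1}
$$

whenever $U\in[0,1]$ is a function of $(\xi_t)_{t\le n}$ and $W\geq0$ is an integrable function of $(\xi_t)_{t\ge n+k}$. For $[0,1]$-valued functions of $G$, the analogous bound is $\psi(k)$.

Second, let $U,W\in[0,1]$ be functions of $(\epsilon_t)_{t\le n}$ and $(\epsilon_t)_{t\ge n+k}$, respectively. Conditioning on $G$ and using the law of total covariance gives

$$
|\operatorname{Cov}(U,W)|\le\varphi(k)+\psi(k). \tag{A.2}
$$

In particular, $\epsilon$ is mixing. An ergodic process and an independent mixing process are jointly ergodic, so $(c,\epsilon)$ is ergodic in Sections 3 and 4.

### A.1 Proof of Proposition 1

Under $\mathbb P_\theta$, the variable $F_{jt}$ depends only on $\epsilon_{t-k_j},\ldots,\epsilon_{t+k_j}$. By (A.2), for any constants $u_t\in[0,1]$,

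$$
\operatorname{Var}_\theta\Big(\frac1T\sum_tu_tF_{jt}\Big)\le\frac1T\Big[4k_j+1+2\sum_{k=1}^T\{\varphi(k)+\psi(k)\}\Big]\le(4k_j+2)v_T.
$$

Take $u_t=1$ and $u_t=H_t(\theta)$. By Chebyshev's inequality, each of the two constraints indexed by $j$ fails with probability at most $\delta_T2^{-j-1}$. Hence $\mathbb P_\theta(\theta\notin\hat\Theta)\le\delta_T$. When $\theta\in\hat\Theta$, we have $V_\theta(w)\le\bar V(w)$ for all $w$.

For measurability, note that $r_j>1$ for all but finitely many $j$. The set of observations for which $\theta\in\hat\Theta$ is therefore open. So is the set for which a given binary vector equals $(H_t(\theta))_{t=1}^T$ for some $\theta\in\hat\Theta$. The function $\bar V$ is determined by this finite collection of binary vectors. ∎

### A.2 Proof of Proposition 2

The following lemma is a one-sided semicontinuity statement, in the spirit of Donoho (1988).

**Lemma 1.** *Suppose that, along a sequence $T\to\infty$, parameters $\theta_T=(c^T,g^T,P^T)\in\Theta$ satisfy $\mathbb E_{\theta_T}A_i\to\mathbb E f_i(Y)$ for every $i$. Then $\limsup\mathbb E_{\theta_T}B_j(\theta_T)\le\Lambda(f_j)$ for every $j$.*

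*Proof.* Pass to a subsequence along which $\mathbb E_{\theta_T}B_j(\theta_T)$ converges to its limit superior $b$. Since $\Lambda(f_j)\geq0$, we may assume that $b>0$.

Let $\tau$ be uniform on $\{1,\ldots,T\}$, and let $C^T=(c^T_{\tau+i})_{i\in\mathbb Z}$. Let $\epsilon^T=\xi^T+G^T$ have law $P^T$ and be independent of $\tau$. Since the noise is stationary,

$$
\mathbb E_{\theta_T}A_i=\mathbb E f_i(C^T+\epsilon^T)+o(1),\qquad \mathbb E_{\theta_T}B_j(\theta_T)=\mathbb E\big[H_\tau(\theta_T)f_j(C^T+\epsilon^T)\big]+o(1). \tag{A.3}
$$

By the choice of the $f_i$, the first identity implies that $C^T+\epsilon^T$ converges in distribution to $Y$ in $\mathbb R^{\mathbb Z}$.

*Tightness.* Let $m_T\geq0$ be a median of $C^T_0$. Suppose that $\mathbb P(|C^T_0+\epsilon^T_0|\le R)>1-\zeta$, where $\zeta<1/2$. By independence, some interval of length $2R$ contains $C_0^T$ with probability greater than $1-\zeta$. That interval contains $m_T$, so $C^T_0-m_T$ is tight. Shifting $C^T$ by one step changes its law by at most $1/T$ in total variation. Hence $C^T_i-m_T$ is tight for every $i$.

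Choose $R$ so that, for large $T$, the event $\{|C^T_i-m_T|\le R\text{ for }-p\le i\le0\}$ has probability greater than $1-b/2$. By (A.3), the event $\{H_\tau(\theta_T)=1\}$ has probability greater than $b/2$ for large $T$. The two events therefore intersect. On their intersection, (2.2) and (2.4) give

$$
m_T-R\le C^T_0\le g^T(C^T_{-1},\ldots,C^T_{-p})+a\le(1-1/L)m_T+LR+a.
$$

Thus $m_T$ is bounded. It follows that $C^T$ is tight, and hence so is $\epsilon^T$.

The variance of $G^T_0$ is bounded, since otherwise the probability that $\epsilon^T_0$ lies in any fixed interval would tend to zero along a subsequence. So $G^T$ and $\xi^T$ are tight as well.

*The limit is an explanation.* Along a further subsequence, $(C^T,\xi^T,G^T)$ converges in distribution to a triple $(c',\xi',G')$. These three processes are independent and stationary, $c'$ is non-negative, and $G'$ is centered Gaussian.

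Inequality (A.1) and its analogue for $G$ pass to the limit for continuous $[0,1]$-valued functions of finitely many coordinates. They extend to indicators by approximation in $L^1$. So $\epsilon'=\xi'+G'$ has its law in $\mathcal P$, and $c'+\epsilon'\overset d=Y$.

Since $g^T(0)=0$, the Arzelà–Ascoli theorem lets us assume that $g^T\to g'\in\mathcal G$ locally uniformly. The non-negative variables $C^T_i-g^T(C^T_{i-1},\ldots,C^T_{i-p})$ then converge in distribution to $z'_i$, jointly with $C^T+\epsilon^T$. Hence $z'_i\geq0$, and $(c',g',\epsilon')$ is an explanation.

Finally, the function $(z,y)\mapsto1(\sum_{|i|<h}z_i\le a)f_j(y)$ is bounded and upper semicontinuous. By (A.3) and the portmanteau theorem, $b\le\mathbb E[H'_0f_j(c'+\epsilon')]\le\Lambda(f_j)$. ∎

We now prove the proposition.

*Upper bound.* Fix $\zeta>0$, and choose $j$ with $\mathbb E|D(Y)-f_j(Y)|<\zeta$. Every explanation reproduces the law of $Y$, so $\Lambda(f_j)\le\Lambda(D)+\zeta$.

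There is an integer $J$ such that, for all $T\ge J$ and all $\theta\in\Theta$,

$$
\max_{i\le J}|\mathbb E_\theta A_i-\mathbb E f_i(Y)|\le1/J\quad\Longrightarrow\quad\mathbb E_\theta B_j(\theta)\le\Lambda(f_j)+\zeta. \tag{A.4}
$$

Otherwise, choosing a counterexample for each $J$ would contradict Lemma 1.

By the ergodic theorem, $A_i\to\mathbb E f_i(Y)$ for each $i$. With probability tending to one, the following three statements therefore hold:

- $\hat\Theta$ is non-empty, by the proof of Proposition 1;
- every $\theta\in\hat\Theta$ satisfies the premise of (A.4), because $r_i\to0$;
- $T^{-1}\sum_t|w_t-F_{jt}|<\zeta$, by (3.1) and the ergodic theorem.

On this event, every $\theta\in\hat\Theta$ satisfies

$$
V_\theta(w)/T\le B_j(\theta)+\zeta\le\mathbb E_\theta B_j(\theta)+r_j+\zeta\le\Lambda(D)+3\zeta+r_j.
$$

Hence $\bar V(w)/T\le\Lambda(D)+o_P(1)$.

*Lower bound.* Take an explanation with $\mathbb E[H_0'D(c'+\epsilon')]>\Lambda(D)-\zeta$, and decompose the law of $c'$ into ergodic components. Adding $\epsilon'$ to each component expresses the law of $Y$ as a mixture of stationary laws. Since $Y$ is ergodic, almost all of these laws equal that of $Y$. So almost every component is itself an explanation, and we may take $c'$ to be ergodic while keeping the strict inequality.

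Now generate the data from this explanation. This does not change the joint law of $w$ and $\tilde V$. By the ergodic theorem and (3.1),

$$
\frac1T\sum_tw_tH'_t\to\mathbb E[H'_0D(c'+\epsilon')]>\Lambda(D)-\zeta\quad\text{in probability}.
$$

Coverage, applied conditionally on $c'$, gives $\tilde V(w)\ge\sum_tw_tH'_t$ with probability at least $1-\delta$. This proves the claim about $\tilde V$. For $\bar V$, the same argument applies with $\delta_T\to0$ in place of $\delta$. ∎

### A.3 Proof of Proposition 3

Let $\mathbb H$ denote the closed upper half of the complex plane.

**Lemma 2.** *Let $f$ be continuous on $\mathbb H^d$, and holomorphic in each variable on the interior of $\mathbb H$ when the other variables are fixed. If $f$ vanishes on a non-empty open subset of $\mathbb R^d$, then $f$ vanishes on $\mathbb H^d$.*

*Proof.* For $d=1$, this follows from Schwarz reflection and the identity theorem. In general, $f$ vanishes on a box, and we apply the case $d=1$ to one variable at a time. ∎

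The characteristic function of a non-negative random vector extends to $\mathbb H^d$ with the regularity required in Lemma 2.

**Setup.** Fix $I=\{-n,\ldots,n\}$, and let $t=n+k$ with $k\geq1$. Write $\epsilon=\xi+G$ and $\epsilon'=\xi'+G'$. Define the vectors $\rho=\operatorname{Cov}(G_I,G_t)$ and $\rho'=\operatorname{Cov}(G'_I,G'_t)$. For $u\in[0,\infty)^I$ and $s\ge0$, let

$$
M(u,s)=\mathbb E\,e^{-u^\top c_I-sc_t},\qquad M'(u,s)=\mathbb E\,e^{-u^\top c'_I-sc'_t}.
$$

Let $\pi_s$ be the law of $c_I$ under the probability measure with density proportional to $e^{-sc_t}$. Define $\pi'_s$ from $c'$ in the same way.

For any non-negative variable $X$ with essential infimum $m$, and any $x>0$,

$$
\frac{\mathbb E[e^{-sX}1(X>m+2x)]}{\mathbb E\,e^{-sX}}\le\frac{e^{-sx}}{\mathbb P(X\le m+x)}\to0\quad\text{as } s\to\infty. \tag{A.5}
$$

By Assumption 1(ii), the essential infimum of $c_t$ is zero. By Assumption 1(iii), $c_i\le\kappa^{-(t-i)}c_t$ for $i\in I$. Therefore, for each fixed $k$,

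$$
\pi_s\text{ converges weakly to the point mass at zero as }s\to\infty. \tag{A.6}
$$

We first show that there is a non-negative vector $\eta_I$ such that, with independent summands,

$$
c'_I\overset d=c_I+\eta_I,\qquad\epsilon_I\overset d=\eta_I+\epsilon'_I. \tag{A.7}
$$

The cancellation that leads to (A.8) below is the device of Gassiat and Rousseau (2016) and Gassiat and others (2022). Letting $s\to\infty$ is a form of identification at infinity (Chamberlain, 1986).

**Proof of (A.7) under Assumption 2(a).** Choose $k$ with $\varphi(k)=0$. Then $\xi_I$ is independent of $\xi_t$, and $\xi'_I$ is independent of $\xi'_t$. Let $\Phi(u,v)$ and $\Phi'(u,v)$ be the characteristic functions of $(c_I,c_t)$ and $(c'_I,c'_t)$.

Near the origin, divide the characteristic function of $(Y_I,Y_t)$ by the product of those of $Y_I$ and $Y_t$. The contributions of $\xi$ and $\xi'$ cancel. Computing this ratio in both explanations and clearing denominators gives

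$$
\Phi(u,v)\Phi'(u,0)\Phi'(0,v)\,e^{-vu^\top\rho}=\Phi'(u,v)\Phi(u,0)\Phi(0,v)\,e^{-vu^\top\rho'}. \tag{A.8}
$$

By Lemma 2, (A.8) holds for all arguments in $\mathbb H$. At purely imaginary arguments it reads

$$
M(u,s)M'(u,0)M'(0,s)\,e^{su^\top\rho}=M'(u,s)M(u,0)M(0,s)\,e^{su^\top\rho'}.
$$

For some $R<\infty$, both $M(u,s)$ and $M'(u,s)$ lie between $\frac12e^{-R(\|u\|_1+s)}$ and $1$. Take $u$ to be $s$ times the $i$th unit vector, and take logarithms. This gives $s^2(\rho_i-\rho'_i)=O(s)$, so $\rho=\rho'$. Then, by (A.6),

$$
\frac{M'(u,s)}{M'(0,s)}=\frac{M'(u,0)}{M(u,0)}\cdot\frac{M(u,s)}{M(0,s)}\ \longrightarrow\ \frac{M'(u,0)}{M(u,0)}\quad\text{as } s\to\infty.
$$

The left side is the Laplace transform of $\pi'_s$. The limit is continuous in $u$ and equals one at $u=0$. By the continuity theorem for Laplace transforms, it is the transform of a non-negative random vector $\eta_I$. This proves the first part of (A.7).

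It follows that $c_I+\epsilon_I\overset d=c_I+\eta_I+\epsilon'_I$. By Lemma 2, the characteristic function of $c_I$ is non-zero on a dense set. Cancelling it proves the second part.

**Proof of (A.7) under Assumption 2(b).** Since $c_t\geq0$, we have $\mathbb E\,e^{-sY_t}<\infty$ for all $s>0$. By independence, the same is true of every summand of $Y_t$ in either explanation.

Reweight each explanation by $e^{-sY_t}$. The weight factorizes, so $c$, $\xi$ and $G$ remain independent. The law of $c_I$ becomes $\pi_s$, and $G_I$ is translated by $-s\rho$. By (A.1) with $W=e^{-s\xi_t}$, the law of $\xi_I$ moves by at most $\varphi(k)$ in total variation. The same statements hold for $c'$, $G'$ and $\xi'$.

The reweighted law of $Y_I$ is the same in both explanations. Let $N$ and $N'$ be the original laws of $\epsilon_I$ and $\epsilon'_I$, and let $\Delta=\rho'-\rho$. For every Borel set $K$, we obtain

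$$
\big|(\pi_s*N)(K)-(\pi'_s*N')(K+s\Delta)\big|\le2\varphi(k). \tag{A.9}
$$

We claim that $\Delta=0$ whenever $\varphi(k)<1/8$. By (A.6), there is a ball $K$ with $(\pi_s*N)(K)>7/8$ for all large $s$. Then (A.9) gives $(\pi'_s*N')(K+s\Delta)>5/8$ for all large $s$.

Suppose that $\Delta\ne0$, and choose $b>0$ so that $K$ and $K+b\Delta$ are disjoint. Let $m'$ be the essential infimum of $c'_t$. Passing from $s$ to $s+b$ reweights $c'$ by the factor $e^{-b(c'_t-m')}\le1$. By (A.5), this factor tends to one in probability under the weight $e^{-sc_t'}$. Hence $\|\pi'_{s+b}-\pi'_s\|_{\rm TV}\to0$.

For large $s$, the law $\pi'_s*N'$ therefore gives mass greater than $1/2$ to each of the disjoint sets $K+s\Delta$ and $K+(s+b)\Delta$. This is impossible, which proves the claim.

Now let $k\to\infty$. By (A.6), we can choose $s=s_k$ so that the corresponding $\pi_{s_k}$ converges to the point mass at zero. Then (A.9), with $\Delta=0$, shows that $\pi'_{s_k}*N'$ converges weakly to $N$. So the laws $\pi'_{s_k}$ are tight. Let $\eta_I$ be distributed as a subsequential limit. Then $\eta_I\ge0$ and $\epsilon_I\overset d=\eta_I+\epsilon'_I$.

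Consequently, $c'_I+\epsilon'_I\overset d=c_I+\eta_I+\epsilon'_I$. By Hölder's inequality, $\mathbb E\,e^{-u^\top\epsilon'_I}$ is finite for all $u\in[0,\infty)^I$. Cancelling this positive factor from the Laplace transforms gives $c'_I\overset d=c_I+\eta_I$.

**Proof of (3.2).** In both cases, the Laplace transform of $\eta_I$ is the ratio of the transforms of $c'_I$ and $c_I$. These laws are consistent as $n$ varies, so Kolmogorov's extension theorem yields the process $\eta$.

**Proof that $z'\ge z$.** Set $c'=c+\eta$, with $\eta$ independent of $c$. For any $t$, we have $z'_t=z_t+W_t$, where

$$
W_t=g(c_{t-1},\ldots,c_{t-p})+\eta_t-g'(c_{t-1}+\eta_{t-1},\ldots,c_{t-p}+\eta_{t-p}).
$$

The variable $W_t$ is a function of $\eta$ and $c_{t-1},\ldots,c_{t-p}$. Since $z'_t\ge0$ almost surely,

$$
0=\mathbb P(W_t<0,\ z_t=0)=\mathbb E\big[1(W_t<0)\,\mathbb P(z_t=0\mid c_{t-1},\ldots,c_{t-p})\big].
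$$

The conditional probability is positive by Assumption 1(i). Hence $W_t\ge0$ almost surely. ∎

### A.4 Proof of Theorem 1

Given any explanation, take $c$, $\eta$ and $\epsilon'$ independent as in Proposition 3. Set $c'=c+\eta$ and $\epsilon=\eta+\epsilon'$. The pairs $(c,\epsilon)$ and $(c',\epsilon')$ have the correct joint laws, and they have the same sum $Y$.

Since $z'\ge z$, we have $H'_0\le H_0$. Hence $\mathbb E[H'_0D(Y)]\le\mathbb E[H_0D(Y)]$. The truth is itself an explanation, so $\Lambda(D)=\mathbb E[H_0D(Y)]$.

By Proposition 2, $\bar V(w)/T$ converges in probability to this value. By the ergodic theorem and (3.1), so does $V(w)/T$. The last assertion follows because $|S|/T\to\mathbb E\,D(Y)>0$ in probability. ∎

### A.5 Proof of Proposition 4

Call $t$ a *cut* if $y_t^+-\gamma y^+_{t-1}>\{6\lambda(1+\gamma^2)\}^{1/2}$. We first show that every solution of (1.2) has $\hat c_t\ne\gamma\hat c_{t-1}$ at every cut $t\in\{2,\ldots,T\}$.

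Suppose not, and replace $(\hat c_{t-1},\hat c_t)$ by $(y^+_{t-1},y^+_t)$. The penalty increases by at most $3\lambda$. For $x\geq0$, we have $(y-x)^2-(y-y^+)^2\ge(y^+-x)^2$. So the quadratic term decreases by at least

$$
\frac12\big\{(y^+_{t-1}-\hat c_{t-1})^2+(y^+_t-\gamma\hat c_{t-1})^2\big\}\ge\frac{(y^+_t-\gamma y^+_{t-1})^2}{2(1+\gamma^2)}>3\lambda.
$$

This contradicts optimality.

Now let $t<t'$ be consecutive cuts in $\{2,\ldots,T\}$. The penalties at $t$ and $t'$ are already paid, so $\hat c_t,\ldots,\hat c_{t'-1}$ must solve (1.2) for the data $y_t,\ldots,y_{t'-1}$ alone.

On any fixed stretch, this solution is unique for Lebesgue-almost every $y$. Indeed, $\frac12\|y\|_2^2$ minus the optimal value is a finite convex function of $y$, and every solution is a subgradient of it. Since the noise has a density, uniqueness holds almost surely on all finite stretches at once.

Cuts have positive probability under Gaussian noise. By ergodicity, $Y$ has infinitely many cuts in both directions. Define $D$ by declaring a spike at every cut, and solving (1.2) between consecutive cuts. Then $D(Y^{(t)})$ agrees with the detector between the first and last cuts in $\{2,\ldots,T\}$. By stationarity, the number of remaining timepoints is $O_P(1)$. ∎

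### A.6 Proof of Theorem 2

**Proof of (4.2).** Let $R(q)=V(1-q)+\frac12\|q\|_2^2$, and define $\bar R(q)$ with $\bar V$ in place of $V$. Write $\ell=(\ell_1,\ldots,\ell_T)$. The detector $1-\ell$ satisfies (3.1) with no error. With probability tending to one,

$$
R(\hat\ell)\overset{a.}{\le}\bar R(\hat\ell)\overset{b.}{\le}\bar R(\ell)\overset{c.}{=}R(\ell)+o_P(T).
$$

Step $a.$ uses Proposition 1, step $b.$ the definition of $\hat\ell$, and step $c.$ Theorem 1. Since $R/T$ is bounded, we obtain $\mathbb E R(\hat\ell)-\mathbb E R(\ell)\le o(T)$.

Both $\hat\ell$ and $\ell$ are functions of $Y$. Conditioning on $Y$ therefore gives

$$
\mathbb E R(\hat\ell)-\mathbb E R(\ell)=\sum_t\mathbb E\Big[\ell_t(\ell_t-\hat\ell_t)+\tfrac12(\hat\ell_t^2-\ell_t^2)\Big]=\frac12\sum_t\mathbb E(\hat\ell_t-\ell_t)^2.
$$

**Proof of (ii).** Let $D_0(Y)=1(\ell_0<\alpha)$. By hypothesis, $\mathbb E[D_0(Y)(\ell_0-\alpha)]<0$.

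Write $\mathbb P(t\in S\mid Y)=D_{T,t}(Y^{(t)})$, and let $D_T=T^{-1}\sum_tD_{T,t}$. By stationarity,

$$
\mathbb E|S|/T=\mathbb E\,D_T(Y),\qquad\mathbb E\,V(S)/T=\mathbb E[D_T(Y)\ell_0].
$$

Thus $\mathbb E[D_T(Y)(\ell_0-\alpha)]\le\mathbb P(V(S)>\alpha|S|)\to0$. For fixed $\zeta\in(0,1)$ and large $T$, the function $(1-\zeta)D_T+\zeta D_0$ is then feasible in (4.1). Hence $(1-\zeta)\,\mathbb E[D_T(Y)(1-\ell_0)]\le\Psi(\alpha)$. Letting $T\to\infty$ and then $\zeta\to0$ proves (ii).

**Proof of (i).** We first check that the law of $Y$ on $\mathbb R^{\mathbb Z}$ has no atoms. If it had one, then by independence so would the law of $c$. A stationary ergodic law with an atom is concentrated on a single periodic orbit. By Assumption 1(ii), this orbit takes the value zero. By Assumption 1(iii), it is then identically zero. This gives $\ell_0=1$, contrary to hypothesis.

Fix $\zeta>0$. Mixing a nearly optimal function in (4.1) with a small multiple of $D_0$ gives a function $D$ such that

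$$
\mathbb E[D(Y)(\ell_0-\alpha)]<0,\qquad\mathbb E[D(Y)(1-\ell_0)]>\Psi(\alpha)-\zeta.
$$

Since there are no atoms, Lyapunov's convexity theorem lets us take $D$ to be an indicator function.

Let $S_D=\{1\le t\le T:D(Y^{(t)})=1\}$. By Theorem 1 and the ergodic theorem, with probability tending to one,

$$
\bar V(S_D)\le\alpha|S_D|\qquad\text{and}\qquad|S_D|-\bar V(S_D)>T\{\Psi(\alpha)-\zeta\}.
$$

On this event, $S_D$ is feasible in the definition of $\hat S$. Together with Proposition 1, this shows that with probability tending to one,

$$
|\hat S|-V(\hat S)\ge|\hat S|-\bar V(\hat S)\ge|S_D|-\bar V(S_D)>T\{\Psi(\alpha)-\zeta\}.
$$

Finally, (ii) applies to $\hat S$ because $\delta_T\to0$. So the bounded variable $\{|\hat S|-V(\hat S)\}/T$ is at least $\Psi(\alpha)-o_P(1)$, and its mean is at most $\Psi(\alpha)+o(1)$. It therefore converges to $\Psi(\alpha)$ in probability. ∎

### A.7 Proof of Proposition 5

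It suffices to show that the law of $Y$ is itself an allowed noise law. The data then have the same distribution as under a parameter with $c\equiv0$. For that parameter, $V_\theta(S)=|S|$ for all $S$, and coverage gives the result.

Let $\mathcal F_0=\sigma(z_t,\epsilon_t:t\le0)$. For $t\geq1$,

$$
Y_t=\gamma^tc_0+\sum_{s=1}^t\gamma^{t-s}z_s+\epsilon_t,\qquad0\le c_0\le\frac1{1-\gamma}.
$$

The conditional law of $(Y_t)_{t\ge k}$ given $\mathcal F_0$ therefore depends only on $c_0$. Changing $c_0$ translates this law by a vector whose $\ell_1$ norm is at most $\sigma d_k$. Let $E\in\sigma(Y_t:t\le0)$ and $E'\in\sigma(Y_t:t\ge k)$.

In case (i), such a translation changes every finite-dimensional log density by at most $d_k$. Hence $e^{-d_k}\mathbb P(E')\le\mathbb P(E'\mid\mathcal F_0)\le e^{d_k}\mathbb P(E')$. It follows that

$$
|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le\min(1,e^{d_k}-1)\,\mathbb P(E').
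$$

So (2.3) holds with $\xi=Y$ and $G=0$.

In case (ii), translating by a vector $x$ changes the law by at most $\|x\|_2/(2\sigma)\le d_k$ in total variation. Hence $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le\min(1,d_k)$. So the enlarged class contains the law of $Y$, with $\xi_t=\mathbb E Y_0$ and $G_t=Y_t-\mathbb E Y_0$. ∎
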